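# Computational Limits of Joint Communication and Channel Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter sends a codeword to a receiver, while sensors that know the codeword use its echoes to decide a binary parameter. For one sensor and no feedback, Wu and Joudeh described the trade-off between the rate and the two discrimination exponents by a non-convex single-letter formula. We determine how far this description can be turned into an efficient design procedure.

We fix the ratio of the two exponents and a finite list of pairs of full-support echo distributions. If one tilting parameter is optimal for every pair in the list, design is a convex problem. Otherwise, even with one sensor, it is NP-hard at exponentially fine accuracy, although it has a fully polynomial approximation scheme. When the number of sensors is part of the input and each decides separately, we find the exact fraction of the exponents that can be guaranteed in polynomial time, assuming P ≠ NP. We also find how this fraction trades against rate when a pilot that attains the exponents is supplied. For open-loop multihypothesis testing over a fixed finite set of full-support output distributions, the fraction is the smallest ratio of Bhattacharyya distance to Chernoff information.

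## 1 Introduction

We study a system with one transmitter, one receiver and $K$ sensors. A message is encoded into a sequence $X^n$, which reaches the receiver through a discrete memoryless channel. Each sensor knows the message and observes $X^n$ through one of two memoryless channels, selected by a fixed parameter $\theta\in\{0,1\}$. The receiver must recover the message, and each sensor must recover $\theta$. The sensors may also stand for $K$ possible placements of one sensor, all to be served by the same code.

For $K=1$, Wu and Joudeh [1] proved that a rate $R$ and error exponents $(E_0,E_1)$ are achievable exactly when

$$
R\le I(P,P_{Y|X}),\qquad E_0\le D(P_s\|P_0|P),\qquad E_1\le D(P_s\|P_1|P) \tag{1}
$$

for some input distribution $P$ that meets the cost constraint and some $s\in[0,1]$. Here $P_0$ and $P_1$ are the sensing channels, and $P_s\propto P_0^{1-s}P_1^s$ is the tilted channel. They observed that the union over $s$ makes the constraint on $P$ non-convex, and built their converse to avoid relying on convexity.

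Since (1) is exact, the region itself leaves no room for improvement. One may still hope for a better description of it, from which good input distributions can be computed as efficiently as for channel capacity. This paper establishes the limits of such an improvement.

### 1.1 Related work

Chang, Wang, Erdoğan and Bloch [2] found the non-adaptive region for finitely many hypotheses under a minimax criterion. Its zero-rate point is the open-loop exponent of Nitinawarat, Atia and Veeravalli [3]. Seo and Lim [4] also studied unequal error constraints. The discrimination bounds behind these results go back to Shannon, Gallager and Berlekamp [5], who also introduced pairwise reversible channels. These works establish formulas. To our knowledge, the complexity of evaluating them has not been determined.

Hardness is known for other problems in information theory. Leditzky, Alhejji, Levin and Smith [6] proved it for the capacity region of a multiple access channel. Barman and Fawzi [7] found the approximation threshold of one-shot channel coding. Bajović, Sinopoli and Xavier [8] proved hardness of selecting correlated Gaussian sensors under the Chernoff criterion. Their problem asks for a subset of a given size, whereas our observations are independent and inputs may be mixed in any proportions.

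Our reductions use two existing ideas. The polytope in Section 5.2 comes from the hardness proofs of Pardalos and Vavasis [9] and Matsui [10] for low-rank non-convex programs. Section 6.2 tests many neighbours of a label cover vertex at once, in the spirit of Feige [11].

A limiting zero-rate case of our problem contains vertex cover (see Example 3). Factor-two hardness of vertex cover was proved under the unique games conjecture in [12], and an unconditional proof has been announced in [13]. That route concerns only the limiting constant $1/2$, and we do not use it.

### 1.2 Contribution and comparison

Theorem 1 gives a dichotomy that already applies to the single-sensor model of [1]. For each finite list of echo distribution pairs and each positive ratio of exponents, either one value of $s$ always suffices, or membership in the region (1) is NP-hard. This hardness needs exponentially fine accuracy, since an approximation scheme exists for every fixed $K$.

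Theorem 2 shows that for unbounded $K$ the loss becomes a constant factor, and determines that factor for every list. An optimal polynomial-time method is to fix one tilt per sensor and solve a convex program. The theorem also covers a designer who knows a good sensing waveform and is willing to give up part of the rate.

Theorem 3 transfers the threshold to the multihypothesis formula of [2], [3]. All our lower bounds concern the operational quantities, so they apply to any alternative formula for them.

### 1.3 Notation

Logarithms are to base 2. We write $I(P)$ for $I(P,P_{Y|X})$, and $D(\cdot\|\cdot|P)$ for conditional relative entropy. The integers modulo $q$ are identified with $\mathbb Z_q=\{0,\dots,q-1\}$. Numbers given to an algorithm are rational and written in binary.

## 2 Problem Setting

A *sensing model* is a nonempty finite list $(Q_{j,0},Q_{j,1})_{j\in\mathcal J}$ of pairs of distributions on a finite set $\mathcal Z$. All entries are positive and rational, and $Q_{j,0}\ne Q_{j,1}$. We fix such a model and two positive rational weights $w_0,w_1$.

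A *system* consists of a finite channel $P_{Y|X}$, a cost function $b$, a budget $B$, and a table that assigns to each sensor $k\in\{1,\dots,K\}$ and input $x$ one of two behaviours:

- The input has *kind* $j\in\mathcal J$, and the sensor's observation has law $Q_{j,\theta}$.
- The input is *silent*, and the observation has a fixed positive law that does not depend on $\theta$.

All channels are memoryless, and there is no feedback. An input distribution $P$ is *admissible* if $\sum_xP(x)b(x)\le B$.

### 2.1 Codes and error probabilities

A code of length $n$ has $M_n$ codewords, each of average cost at most $B$, a decoder, and one test for each sensor. A test uses the message and that sensor's observations only. Let $p_{\mathrm e,n}$ be the maximal probability of decoding error. Let $\varepsilon_{\theta,n}$ be the probability of a wrong decision under $\theta$, maximized over messages and sensors.

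### 2.2 Rate-exponent region

**Definition 1.** A pair $(R,E)$ with $R\ge0$ and $E>0$ is achievable if some sequence of codes satisfies $p_{\mathrm e,n}\to0$ and

$$
\liminf_{n}\frac1n\log M_n\ge R,\qquad \liminf_{n}-\frac1n\log\varepsilon_{\theta,n}\ge w_\theta E\quad(\theta=0,1).
$$

For $K=1$, this is the section $(E_0,E_1)=(w_0E,w_1E)$ of the region (1). Put $w(s)=(1-s)w_0+sw_1$ and

$$
g_j(s)=-\log\sum_zQ_{j,0}(z)^{1-s}Q_{j,1}(z)^s,\qquad h_j(s)=\frac{g_j(s)}{w(s)}.
$$

The *profile* of sensor $k$ and the exponent of $P$ are

$$
H_k(P,s)=\sum_{j\in\mathcal J}P\{x: x\text{ has kind }j\text{ at }k\}\,h_j(s),\qquad 
\phi(P)=\min_k\max_{s\in[0,1]}H_k(P,s).
$$

**Lemma 1.** *The pair $(R,E)$ is achievable if and only if some admissible $P$ has $I(P)\ge R$ and $\phi(P)\ge E$.*

This is a routine extension of [1, Theorem 1], and is proved in the Appendix.

**Definition 2.** In the *design problem*, we are given a system, an achievable pair $(R,E)$ and $\epsilon\in(0,1)$. The task is to find an admissible $P$ with $I(P)\ge R-\epsilon$ and $\phi(P)\ge(1-\epsilon)E$.

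## 3 Main Results

Each $h_j$ has a unique maximizer, by Lemma 2 below. We call the model *aligned*, for the given weights, if this maximizer is the same for all $j$.

**Theorem 1.** *Fix a sensing model and weights.*

1. *If the model is aligned, the design problem can be solved in time polynomial in the input size and $\log(1/\epsilon)$.*
2. *For any model and any fixed $K$, it can be solved in time polynomial in the input size and $1/\epsilon$.*
3. *Suppose the model is not aligned. Given a system with $K=1$ and numbers $E$ and $\epsilon$, it is NP-hard to distinguish the case in which $(1,E)$ is achievable from the case in which $(1-\epsilon,(1-\epsilon)E)$ is not. Here $\epsilon$ may be exponentially small.*

To state the result for unbounded $K$, define

$$
c_j=\max_sh_j(s),\qquad \underline h(s)=\min_{j}\frac{h_j(s)}{c_j}.
$$

Let $\mathcal H$ be the set of functions $\sum_j\nu_jh_j$, with all $\nu_j\ge0$, whose maximum is 1. Such coefficients satisfy $\nu_j\le1/c_j$, so $\mathcal H$ is compact. For $\alpha\in[0,1]$, set

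$$
\rho(\alpha)=\min_{h\in\mathcal H}\ \max_{s\in[0,1]}\big\{(1-\alpha)h(s)+\alpha\underline h(s)\big\}. \tag{2}
$$

This function is continuous, with $\rho(0)=1$ and $\rho(1)=\max_s\underline h(s)$. A *pilot for $E$* is an admissible distribution $P^\circ$ with $\phi(P^\circ)\ge E$. It need not carry any information.

**Theorem 2.** *Fix a sensing model, weights, and rational constants $\alpha\in(0,1]$ and $\epsilon\in(0,1)$. Let $K$ be part of the input.*

1. *Given a system, an achievable pair $(R,E)$ and a pilot for $E$, one can find in polynomial time an admissible $P$ with*
$$
I(P)\ge\alpha R-\epsilon,\qquad\phi(P)\ge(\rho(\alpha)-\epsilon)E.
$$
*No pilot is needed when $\alpha=1$.*
2. *Suppose $\rho(\alpha)+\epsilon<1$. Given a system, a number $E$ and a pilot for $E$, it is NP-hard to distinguish the case in which $(1,E)$ is achievable from the case in which $(\alpha,(\rho(\alpha)+\epsilon)E)$ is not.*
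3. *Suppose $\rho(1)+\epsilon<1$. Given only a system and $E$, it is NP-hard to distinguish the case in which $(1,E)$ is achievable from the case in which $(0,(\rho(1)+\epsilon)E)$ is not.*

None of the hardness proofs uses the cost constraint. Section 4 collects the tools common to both theorems, and Sections 5 and 6 prove them.

### 3.1 Insights and examples

Without a pilot, the fraction $\rho(1)$ is available at essentially full rate. Unless P = NP, giving up the whole rate does not improve this guarantee. With a pilot, rate can be exchanged for exponent, and (2) is the best exchange that can be guaranteed. Lemma 2 will show that

$$
\max\{1-\alpha,\tfrac12\}\le\rho(\alpha)\le1-\alpha+\alpha\rho(1), \tag{3}
$$

and that $\rho(1)=1$ exactly for aligned models. For all other models, $\rho(\alpha)<1$ for every $\alpha>0$. The largest rate compatible with a prescribed exponent is then NP-hard to approximate within any constant factor, even when a pilot is given.

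**Example 1.** In [1, Example 1], one input is silent and there is a single kind. In [1, Example 2], both inputs have the same function $g_j$. Both models are aligned for all weights, so neither exhibits the difficulty studied here.

**Example 2.** Consider a one-bit detector whose output is $\mathrm{Bern}(1/2)$ when no target is present. A strong echo gives $\mathrm{Bern}(\xi)$ and a weak echo gives $\mathrm{Bern}(1/2+\xi)$. Take $w_0=w_1=1$. For the strong echo,

$$
g_1(s)=1-s-\log\big(\xi^s+(1-\xi)^s\big)\le1-s.
$$

As $\xi\to0$, this tends to $1-s$ for each $s>0$, so $c_1\to1$. For the weak echo, a Taylor expansion gives $g_2(s)/c_2\to4s(1-s)$ uniformly. Therefore

$$
\rho(1)\to\max_s\min\{1-s,\,4s(1-s)\}=\tfrac34.
$$

**Example 3.** Keep the strong pair of Example 2, and let the second pair be its reversal, so that $g_2(s)=g_1(1-s)$. Taking $h=g_1/c_1$ in (2) gives $\rho(\alpha)\le\max\{1-\alpha,1/2\}/c_1$. The lower bound in (3) is therefore approached as $\xi\to0$. In this limit, a pilot does not help until more than half of the rate is given up.

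The source of hardness is visible here. Replace $g_1,g_2$ by their limits $1-s$ and $s$. For each edge of a graph on the inputs, take a sensor that sees one endpoint with each kind. Its exponent is the larger of the two endpoint probabilities. Hence $\max_P\phi(P)$ is the reciprocal of the minimum size of a vertex cover.

## 4 Channel Discrimination with Fixed Tilts

We first bound the loss from using a tilt that was chosen before the input distribution.

**Lemma 2.** *Let $H=\sum_j\nu_jh_j$, where the $\nu_j$ are nonnegative and not all zero.*

1. *$H$ has exactly one critical point in $(0,1)$. It is the maximizer, and $H''<0$ there. Moreover, $H$ is concave as a function of $t=sw_1/w(s)$.*
2. *For every $s$,*
$$
H(s)\ge\underline h(s)\max_{s'}H(s'). \tag{4}
$$
3. *The function $\underline h$ and the members of $\mathcal H$ have a common Lipschitz constant.*
4. *The bounds (3) hold, and $\rho(1)=1$ if and only if the model is aligned.*

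*Proof.* Each $g_j$ is smooth and vanishes at 0 and 1. Also, $-g_j''$ is a positive multiple of the variance of a nonconstant log-likelihood ratio under the tilted law. Hence $g_j$ is strictly concave and positive on $(0,1)$.

At a critical point of $H$ we have $H''w=(Hw)''<0$. Every critical point is thus a strict local maximum, so there is only one. With $d(t)=(1-t)/w_0+t/w_1$, we have $h_j=d(t)\,g_j\big(t/(w_1d(t))\big)$. This is the perspective of a concave function composed with an affine map, so it is concave in $t$. Part 1 follows.

For part 2, note that $H(s)\ge\underline h(s)\sum_j\nu_jc_j$ and $\sum_j\nu_jc_j\ge\max H$. Part 3 follows from smoothness and the bound $\nu_j\le1/c_j$ on $\mathcal H$.

A nonnegative concave function on $[0,1]$ is at least half its maximum at $t=1/2$. Hence $\max\underline h\ge1/2$. By (4), every $h\in\mathcal H$ dominates $\underline h$, so $\rho(\alpha)\ge1/2$. Evaluating (2) at the maximizer of $h$ gives $\rho(\alpha)\ge1-\alpha$. Maximizing its two terms separately gives the upper bound in (3). Finally, $\underline h(s)=1$ exactly when $s$ maximizes every $h_j$. ∎

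Once the tilts are fixed, all sensing constraints are linear.

**Lemma 3.** *Given a system, tilts $s_k\in(0,1)$, levels $e_k\ge0$ and $\delta\in(0,1)$, the following can be done in time polynomial in the input size and $\log(1/\delta)$. One either reports failure or finds an admissible $P$ with $H_k(P,s_k)\ge(1-\delta)e_k$ for all $k$. If an admissible $P^*$ has $H_k(P^*,s_k)\ge e_k$ for all $k$, there is no failure and $I(P)\ge I(P^*)-\delta$.*

*Proof.* Replace each $h_j(s_k)$ by a rational number between $h_j(s_k)$ and $(1+\delta)h_j(s_k)$. The rounded constraints at levels $e_k$, together with admissibility, define a rational polytope. It contains every such $P^*$, and its points satisfy the original constraints at levels $(1-\delta)e_k$. Test it for emptiness by linear programming. If it is nonempty, maximize the concave function $I$ over it to accuracy $\delta$ by the ellipsoid method [14, Ch. 4]. ∎

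## 5 Proof of Theorem 1

### 5.1 Achievability

Let $P^*$ achieve $(R,E)$ as in Lemma 1. We apply Lemma 3 with $e_k=(1-\epsilon/2)E$ and $\delta=\epsilon/2$.

If the model is aligned, take every $s_k$ close enough to the common maximizer that $\underline h(s_k)\ge1-\epsilon/2$. This needs $O(1+\log(1/\epsilon))$ digits, which bisection provides. By (4), $P^*$ meets the constraints, and part 1 follows.

For part 2, take a grid with $O(1/\epsilon)$ points on which every member of $\mathcal H$ reaches $1-\epsilon/2$. It exists by Lemma 2. Apply Lemma 3 to every $K$-tuple of grid points, and keep the output with the largest rate, compared to accuracy $\epsilon/2$. The distribution $P^*$ meets the constraints for at least one tuple.

### 5.2 Converse

We reduce from satisfiability of a formula with $d$ variables and three literals per clause. We may assume that $d$ is large. The formula is first encoded in a polytope. We then make this polytope the set of capacity-achieving marginals, and use the curvature of the sensing exponent to detect its integer points.

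*The polytope.* Take variables $p_i\in[0,1]$ for $1\le i\le d$, and variables $p_{il}$ for $i<l$, subject to

$$
\max\{0,p_i+p_l-1\}\le p_{il}\le\min\{p_i,p_l\}. \tag{5}
$$

Give the literals of variable $i$ the values $p_i$ and $1-p_i$. Require the three values in each clause to sum to at least 1. The point $p_i=1/2$, $p_{il}=1/4$ is always feasible. Following [9], [10], define two linear forms with values in $[0,1]$:

$$
F=\sum_i8^{-i}p_i,\qquad G=\sum_i64^{-i}p_i+2\sum_{i<l}8^{-i-l}p_{il}.
$$

Taking convex combinations of the bounds in (5) gives

$$
p_i(p_i+p_l-1)\le p_{il}\le(1-p_i)p_i+p_ip_l.
$$

Thus $|p_{il}-p_ip_l|\le p_i(1-p_i)$. Since $\sum_{l>i}8^{-l}\le8^{-i}/7$,

$$
G-F^2=\sum_i64^{-i}p_i(1-p_i)+2\sum_{i<l}8^{-i-l}(p_{il}-p_ip_l)\ge\frac57\sum_i64^{-i}p_i(1-p_i). \tag{6}
$$

Put $\gamma=64^{-d}/8$. If some $p_i$ lies in $[1/3,2/3]$, then (6) gives $G-F^2\ge\gamma$. Otherwise each clause has a literal of value above $2/3$, and rounding satisfies the formula. Hence an unsatisfiable formula has $G-F^2\ge\gamma$ throughout the polytope. A satisfying assignment gives a point with $G=F^2$.

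*The sensing exponent.* Since the model is not aligned, two kinds, say 1 and 2, have different maximizers. Let $s_0$ maximize $\bar H=(h_1+h_2)/2$, and set

$$
\psi=\bar H(s_0),\qquad\Delta(s)=h_2(s_0)h_1(s)-h_1(s_0)h_2(s).
$$

We have $h_1'(s_0)=-h_2'(s_0)$. These derivatives are nonzero, since otherwise $s_0$ would maximize both functions. Thus $\Delta(s_0)=0$ and $\Delta'(s_0)=2\psi h_1'(s_0)\ne0$.

By Lemma 2 and the implicit function theorem, $\Psi(t)=\max_s\{\bar H(s)+t\Delta(s)\}$ is smooth near zero, and

$$
\Psi(t)=\psi(1+\kappa t^2)+O(|t|^3),\qquad\kappa=\frac{\Delta'(s_0)^2}{2\psi|\bar H''(s_0)|}>0.
$$

Here and below, implied constants depend only on the model and the weights. Let $\eta=\gamma^2$, and introduce two more variables,

$$
\zeta_1=\frac{1-\kappa\eta^2G}{2}+\eta h_2(s_0)F,\qquad
\zeta_2=\frac{1-\kappa\eta^2G}{2}-\eta h_1(s_0)F. \tag{7}
$$

They lie in $[0,1]$ for large $d$. Since $\zeta_1h_1+\zeta_2h_2=(1-\kappa\eta^2G)\bar H+\eta F\Delta$, the expansion of $\Psi$ gives

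$$
\max_s\{\zeta_1h_1(s)+\zeta_2h_2(s)\}=\psi\big(1-\kappa\eta^2(G-F^2)\big)+O(\eta^3). \tag{8}
$$

In (7), replace $\kappa$, $h_1(s_0)$ and $h_2(s_0)$ by dyadic approximations with error at most $\eta^3$. These have $O(d)$ digits. They are computable in polynomial time because $s_0$ is a simple zero of $\bar H'$. The estimate (8) remains valid.

*Small coefficients.* We rewrite all constraints as equations in variables from $[0,1]$, with integer coefficients of magnitude polynomial in $d$. Each inequality needs one slack variable, multiplied by a small integer.

The equations (7) involve forms $\sum_{i=1}^r\lambda_iu_i$ in variables $u_i\in[0,1]$, with dyadic coefficients $\lambda_i\in[0,1)$. Write $\lambda_i=\sum_{l=1}^{D}\lambda_{il}2^{-l}$ with binary digits $\lambda_{il}$. Introduce variables $\tau_l$ with

$$
\tau_{D+1}=0,\qquad 2r\tau_l=r\tau_{l+1}+\sum_i\lambda_{il}u_i\quad(1\le l\le D).
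$$

Then every $\tau_l$ lies in $[0,1]$, and the form equals $r\tau_1$.

List all variables as $\zeta_1,\dots,\zeta_m$, beginning with those in (7). Represent a solution by the distribution

$$
\bar P(i,1)=\zeta_i/m,\qquad\bar P(i,0)=(1-\zeta_i)/m
$$

on $\Omega=\{1,\dots,m\}\times\{0,1\}$. Add the equations $m(\bar P(i,0)+\bar P(i,1))=1$, and remove constant terms using $\sum_\omega\bar P(\omega)=1$. The solutions then correspond exactly to the distributions with $A\bar P=0$, for an integer matrix $A$. Its dimensions and $L=\max|A_{r\omega}|$ are polynomial in $d$.

*The channels.* The inputs are the pairs $(\omega,t)\in\Omega\times\mathbb Z_{2L}$. The data channel draws a row $r$ of $A$ and a shift $\sigma\in\mathbb Z_{2L}$, uniformly and independently. It outputs $r$, $\sigma$ and the bit

$$
\mathbf 1\big[(t+\sigma)\bmod 2L<L+A_{r\omega}\big].
$$

Thus $I(P)$ is the average over $(r,\sigma)$ of the entropy of this bit, and is at most 1.

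Let $\bar P$ be the marginal of $P$ on $\Omega$. For fixed $r$, the probability that the bit is 1, averaged over $\sigma$, equals $1/2+(A\bar P)_r/(2L)$. Hence $I(P)=1$ implies $A\bar P=0$. Conversely, if $A\bar P=0$, an independent uniform $t$ gives $I(P)=1$.

At the single sensor, inputs with $\omega=(1,1)$ have kind 1, and inputs with $\omega=(2,1)$ have kind 2. All other inputs are silent. When $A\bar P=0$, the quantity $m\phi(P)$ is therefore given by (8).

*The gap.* Compute a rational $E$ with

$$
1-\tfrac12\kappa\eta^2\gamma\le\frac{mE}{\psi}\le1-\tfrac13\kappa\eta^2\gamma.
$$

Note that $\eta^3=o(\eta^2\gamma)$. If the formula is satisfiable, (8) shows that $(1,E)$ is achievable. If it is not, then

$$
\phi(P)\le E-\frac{\psi\kappa\eta^2\gamma}{4m}\qquad\text{whenever }A\bar P=0. \tag{9}
$$

It remains to allow a rate of $1-\epsilon$. By Pinsker's inequality, $I(P)\ge1-\epsilon$ implies $\|A\bar P\|_\infty\le\mathrm{poly}(d)\sqrt\epsilon$.

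We use the following sensitivity bound [15, Theorem 10.5]. Let $C$ be an integer matrix with $r$ columns and subdeterminants of magnitude at most $\Lambda$. If $Cx\le y$ and $Cx\le y'$ are both feasible, each solution of the first system is within $r\Lambda\|y-y'\|_\infty$ of a solution of the second, in the maximum norm.

It follows that $\bar P$ is within $2^{\mathrm{poly}(d)}\sqrt\epsilon$ of a distribution annihilated by $A$. The exponent $\phi$ is a Lipschitz function of $\bar P$. For a suitable $\epsilon=2^{-\mathrm{poly}(d)}$, the bound (9) therefore gives $\phi(P)<(1-\epsilon)E$. This proves part 3. ∎

**Remark.** The construction also gives an unconditional measure of the non-convexity in (1). With no clauses, the set $\{P:I(P)\ge1,\ \phi(P)\ge E\}$ has a point for every $(p_1,\dots,p_d)\in\{0,1\}^d$. By (6) and (8), it has no point with any $p_i\in[1/3,2/3]$. It thus has at least $2^d$ connected components, although the alphabets have size polynomial in $d$.

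## 6 Proof of Theorem 2

### 6.1 Achievability

Let $P^\circ$ be the pilot, and let $h^{(k)}\in\mathcal H$ be $H_k(P^\circ,\cdot)$ divided by its maximum. By (2) and Lemma 2, a search over a fixed grid finds $s_k\in(0,1)$ with

$$
(1-\alpha)h^{(k)}(s_k)+\alpha\underline h(s_k)\ge\rho(\alpha)-\epsilon/2.
$$

Let $P^*$ achieve $(R,E)$. Although $P^*$ is unknown, (4) shows that $H_k(P^*,s_k)\ge E\underline h(s_k)$ for every $k$. Apply Lemma 3 with $\delta=\epsilon/4$ and these levels, rounded down with relative error at most $\epsilon/4$. We obtain an admissible $P'$ with

$$
I(P')\ge R-\epsilon,\qquad H_k(P',s_k)\ge(1-\epsilon/2)E\underline h(s_k).
$$

Output $P=(1-\alpha)P^\circ+\alpha P'$. Concavity gives $I(P)\ge\alpha R-\epsilon$. Linearity of the profiles gives $H_k(P,s_k)\ge(\rho(\alpha)-\epsilon)E$ for every $k$. When $\alpha=1$, the pilot plays no role.

### 6.2 Converse

A *label cover* instance is a bipartite graph with left vertices $\mathcal A$ and right vertices $\mathcal V$, together with a map $\pi_{av}:\Sigma\to\Sigma'$ for each edge $(a,v)$. All left vertices have the same degree, and no vertex is isolated. A labelling $\ell$, with left labels in $\Sigma$ and right labels in $\Sigma'$, satisfies $(a,v)$ if $\pi_{av}(\ell(a))=\ell(v)$.

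The PCP theorem and parallel repetition [16], [17] give the following result; see also [11]. For every $\gamma>0$, there are fixed finite sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish two cases:

- Some labelling satisfies all edges.
- Every labelling satisfies at most a fraction $\gamma$ of the edges.

Replacing each left vertex by the same number of copies preserves the optimal fraction. We may therefore make all right degrees as large as needed.

The idea is to let labels determine kinds. Consistent labels present each sensor with a single kind, to which it can tune its tilt. Inconsistent labels present some sensor with an unfavourable mixture.

*Parameters.* Let $h^\star=\sum_j\nu_jh_j$ attain the minimum in (2), and put $c=\min_jc_j$. Fix a small constant $\delta\in(0,1/2)$, and set

$$
q=\lceil\delta^{-2}\rceil,\qquad T_j=\lceil qc/c_j\rceil\le q,\qquad m_j=\lceil qc\nu_j\rceil,\qquad m=\sum_jm_j.
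$$

Take a label cover instance with $\gamma=\delta/(8q)$. Arrange that all right degrees are at least $4q/\delta$, and that $N=|\mathcal A|\ge\max\{m/\delta,|\mathcal V|\}$. Fix a rational $c'\in[(1-\delta)c,c]$, and let $E=qc'/N$.

*The system.* There are $N$ *pilot inputs*, on which the data channel outputs a fair coin. There are also *data inputs*

$$
(a,\ell,t,y)\in\mathcal A\times\Sigma\times\mathbb Z_q\times\{0,1\},
$$

on which it outputs $y$. We include one sensor for every choice of

- a right vertex $v$ and a set $S$ of $q$ of its neighbours,
- a function $f:\Sigma'\to\mathcal J\times\mathbb Z_q$, and
- disjoint sets $\Pi_j$ of pilot inputs with $|\Pi_j|=m_j$.

At this sensor, the inputs in $\Pi_j$ have kind $j$. A data input $(a,\ell,t,y)$ has kind $j$ if, for some $\sigma$,

$$
a\in S,\qquad f(\pi_{av}(\ell))=(j,\sigma),\qquad (t+\sigma)\bmod q<T_j.
$$

All other inputs are silent. Since $q$, $m$, $\Sigma$ and $\Sigma'$ are fixed, the system has size polynomial in $N$.

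The uniform distribution on the pilot inputs gives each sensor the profile $\sum_j(m_j/N)h_j\ge(qc/N)h^\star$. It is therefore a pilot for $E$ in both cases of label cover.

*The satisfiable case.* Let $\ell$ satisfy all edges. Take $P$ uniform on the inputs $(a,\ell(a),t,y)$, so that $I(P)=1$. At any sensor, the labels of all vertices in $S$ project to $\ell(v)$. Only one kind $j$ occurs, and its probability is $(q/N)(T_j/q)=T_j/N$. The sensor's profile has maximum $T_jc_j/N\ge E$. Hence $(1,E)$ is achievable.

*The other case.* Suppose that no labelling satisfies more than a fraction $\gamma$ of the edges. Let $P$ be any distribution with $I(P)\ge\alpha$, and let $\beta$ be its total mass on data inputs. The conditional entropy of the channel output given the input is $1-\beta$. Thus $I(P)\le\beta$, and $\beta\ge\alpha$.

Let $p(a,\ell)$ be $N$ times the probability of the data inputs that begin with $(a,\ell)$. Put $p(a)=\sum_\ell p(a,\ell)$, which has mean $\beta$ over $\mathcal A$. For each edge, define a vector indexed by $\Sigma'$:

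$$
r_{av}(\ell')=\sum_{\ell:\,\pi_{av}(\ell)=\ell'}p(a,\ell).
$$

The next lemma finds neighbours whose total mass is not much above average and is spread over many right labels.

**Lemma 4.** *There are a right vertex $v$ and a set $S$ of $q$ of its neighbours such that $r=\sum_{a\in S}r_{av}$ satisfies*

$$
\|r\|_1\le q(\beta+\delta),\qquad\|r\|_2^2\le6q.
$$

*Proof.* Call $a$ *light* if $p(a)\le\beta+\delta$. By Markov's inequality, at least a fraction $\delta/2$ of $\mathcal A$ is light. Let $\Gamma_v$ be the set of light neighbours of $v$, and let

$$
\mu_v=\max_{\ell'}\sum_{a\in\Gamma_v}r_{av}(\ell').
$$

Let $e$ be the number of edges. Left regularity gives $\sum_v|\Gamma_v|\ge\delta e/2$.

A light vertex has $p(a)\le2$. We can therefore label it randomly so that each $\ell$ has probability at least $p(a,\ell)/2$. Give each $v$ a label that attains $\mu_v$, and label the remaining vertices arbitrarily. The expected number of satisfied edges is at least $\sum_v\mu_v/2$, so $\sum_v\mu_v\le2\gamma e$. The degree bound gives $|\mathcal V|\le\delta e/(4q)$. Consequently,

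$$
\sum_vq(1+\mu_v)\le\frac{\delta e}4+2q\gamma e=\frac{\delta e}{2}\le\sum_v|\Gamma_v|.
$$

Choose $v$ with $|\Gamma_v|\ge q(1+\mu_v)$, and let $S$ be a uniformly random $q$-element subset of $\Gamma_v$. The bound on $\|r\|_1$ holds for every such $S$.

Each $a\in\Gamma_v$ has $\|r_{av}\|_2\le\|r_{av}\|_1\le2$. Two distinct vertices both belong to $S$ with probability at most $(q/|\Gamma_v|)^2$. Since all the vectors are nonnegative,

$$
\mathbb E\|r\|_2^2\le4q+\frac{q^2}{|\Gamma_v|^2}\Big\|\sum_{a\in\Gamma_v}r_{av}\Big\|_2^2
\le4q+\frac{q^2}{|\Gamma_v|^2}\cdot2|\Gamma_v|\mu_v\le6q.
$$

Some choice of $S$ meets this bound. ∎

Fix this $v$ and $S$. We next identify the unfavourable mixture. By (4), $h^\star\ge\underline h$. As $\beta\ge\alpha$, this gives

$$
\max_s\{(1-\beta)h^\star(s)+\beta\underline h(s)\}\le\rho(\alpha).
$$

Write $\underline h(s)$ as the minimum of $\sum_j\lambda_jh_j(s)/c_j$ over distributions $\lambda$ on $\mathcal J$. The expression in braces is then affine in $\lambda$, and concave after the change of variable in Lemma 2. The minimax theorem gives a single $\lambda$ such that

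$$
(1-\beta)h^\star(s)+\beta\sum_j\lambda_j\frac{h_j(s)}{c_j}\le\rho(\alpha)\qquad\text{for all }s. \tag{10}
$$

Choose the values $f(\ell')=(j,\sigma)$ independently, with $j\sim\lambda$ and an independent uniform $\sigma$. Let $U_j$ be $N$ times the $P$-probability of the data inputs that receive kind $j$. Every data input with $a\in S$ receives that kind with probability $\lambda_jT_j/q$. Hence

$$
\mathbb EU_j=\|r\|_1\lambda_jT_j/q\le(\beta+\delta)\lambda_jT_j.
$$

The vector $(U_j)_j$ is a sum of independent vectors, one for each $\ell'$. The vector for $\ell'$ has Euclidean norm at most $r(\ell')$. Thus $\sum_j\operatorname{Var}U_j\le\|r\|_2^2\le6q$, and some $f$ satisfies

$$
U_j\le(\beta+\delta)\lambda_jT_j+\sqrt{6q}\qquad\text{for all }j. \tag{11}
$$

Finally, form the sets $\Pi_j$ from the $m$ least probable pilot inputs. Each of these has probability at most $(1-\beta)/(N-m)$. We have now specified a sensor $k$. By (11) and the choice of parameters, uniformly in $s$,

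$$
\begin{aligned}
\frac N{qc}H_k(P,s)
&\le\frac{1-\beta}{1-\delta}\sum_j\frac{m_j}{qc}h_j(s)+\sum_j\frac{U_j}{qc}h_j(s)\\
&\le(1-\beta)h^\star(s)+\beta\sum_j\lambda_j\frac{h_j(s)}{c_j}+O(\delta).
\end{aligned}
$$

The implied constant depends only on the model and the weights. By (10), $\phi(P)\le(\rho(\alpha)+O(\delta))E$. For sufficiently small $\delta$, this is below $(\rho(\alpha)+\epsilon)E$. Lemma 1 now gives part 2.

For part 3, take $\alpha=1$ and omit the pilot inputs and the sets $\Pi_j$. The satisfiable case is unchanged. Every $P$ now has $\beta=1$, so the argument for the other case applies without any condition on the rate. ∎

## 7 Minimax and Neyman-Pearson

We now specialize to the two criteria singled out in [1].

### 7.1 Minimax discrimination criterion

Let $w_0=w_1=1$. Fix a finite set $\mathcal Q$ of at least two positive rational distributions on $\mathcal Z$, and let the model contain all ordered pairs of distinct members. Then $\underline h$ is concave and symmetric about $1/2$, so

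$$
\rho(1)=\rho_{\mathcal Q}\triangleq\min_j\frac{g_j(1/2)}{\max_sg_j(s)}.
$$

The numerator is the Bhattacharyya distance of pair $j$, and the denominator is its Chernoff information. The model is aligned exactly when $g_j'(1/2)=0$ for all $j$. This is the pairwise reversibility condition of [5].

The same constant governs a single sensor with many hypotheses. Let $\Theta$ be finite, with $P_\theta(\cdot|x)\in\mathcal Q$ for all $\theta\in\Theta$ and all $x$. By [3, Theorem 1], the optimal open-loop exponent of the maximal error probability is

$$
E_{\mathrm{OL}}=\max_P\ \min_{\theta\ne\theta'}\ \max_{s\in[0,1]}\ -\sum_xP(x)\log\sum_zP_\theta(z|x)^{1-s}P_{\theta'}(z|x)^s. \tag{12}
$$

**Theorem 3.** *Fix $\mathcal Q$, and let $\Theta$, the input alphabet and the channels be the input. Setting $s=1/2$ in (12) gives a linear program whose value lies in $[\rho_{\mathcal Q}E_{\mathrm{OL}},E_{\mathrm{OL}}]$. For every fixed $\epsilon>0$ with $\rho_{\mathcal Q}+\epsilon<1$, it is NP-hard, given $E$, to distinguish $E_{\mathrm{OL}}\ge E$ from $E_{\mathrm{OL}}<(\rho_{\mathcal Q}+\epsilon)E$.*

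*Proof.* The first claim is (4), applied to each pair of hypotheses.

For the second, take the system constructed for part 3 of Theorem 2, with accuracy $\epsilon/2$ and threshold $E'=O(1/N)$. Create hypotheses $(k,0)$ and $(k,1)$ from the two channels of each sensor $k$. Use one fixed member of $\mathcal Q$ for silent inputs.

Give the sensors distinct binary names of length $d=\lceil\log K\rceil=O(\log N)$, and add $d$ inputs. Under $(k,\theta)$, the $i$th new input produces one of two fixed members of $\mathcal Q$, according to the $i$th bit of the name of $k$.

The new inputs do not distinguish $(k,0)$ from $(k,1)$. In the unsatisfiable case we therefore still have $E_{\mathrm{OL}}<(\rho_{\mathcal Q}+\epsilon/2)E'$.

In the satisfiable case, mix the previous distribution with the uniform distribution on the new inputs, giving the latter a small rational weight $\delta'$. Each pair $(k,0),(k,1)$ keeps an exponent of at least $(1-\delta')E'$. Any other pair differs on some new input, and has exponent at least $\delta'c/d$. This exceeds $E'$ for large $N$. Taking $E=(1-\delta')E'$ with $\delta'\le\epsilon/2$ completes the proof. ∎

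**Example 4.** For binary observations, pairwise reversibility is exceptional. For distinct $p,q\in(0,1)$,

$$
\sqrt{pq}\,\ln\frac qp=(q-p)\frac{y}{\sinh y},\qquad y=\frac12\Big|\ln\frac qp\Big|,
$$

and $y/\sinh y$ is strictly decreasing. Apply this also to $1-p$ and $1-q$. The pair $\mathrm{Bern}(p),\mathrm{Bern}(q)$ then has $g'(1/2)=0$ exactly when $q/p=(1-p)/(1-q)$, that is, when $q=1-p$. Hence (12) is NP-hard to approximate within some constant factor for every binary $\mathcal Q$ other than the two rows of a binary symmetric channel.

### 7.2 Neyman-Pearson discrimination criterion

The sensing constraint in [1, Theorem 3] is $E\le D(P_0\|P_1|P)$, which is linear in $P$. Our threshold approaches 1 as the criterion approaches this convex case.

To see this, set $w_1=1$ and let $w_0\to0$. Concavity gives $h_j(s)\le g_j(s)/s\le g_j'(0)$. On the other hand, $h_j(\sqrt{w_0})\to g_j'(0)>0$ for every $j$. Thus $\underline h(\sqrt{w_0})\to1$, and $\rho(1)\to1$ for every fixed model.

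## 8 Concluding Remarks

For each fixed sensing model and positive ratio of exponents, the non-convexity identified in [1] either disappears through a common optimal tilt or makes the region NP-hard to evaluate. With one sensor, it limits the accuracy that can be reached efficiently. With many sensors, it limits the guaranteed fraction of the exponents to $\rho(1)$, or to $\rho(\alpha)$ when a pilot is supplied and a fraction $\alpha$ of the rate is kept. Unless P = NP, fixing the tilts in advance is an optimal polynomial-time strategy in this sense.

These are worst-case results. The hard instances of Theorem 2 have exponents of order $1/|\mathcal X|$, because each sensor responds to only a few of the inputs in $\mathcal X$. We have not determined the complexity when $K$ is unbounded but $E$ is bounded below by a constant. It would also be useful to know which geometric restrictions on the sensor table allow a better guarantee.

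## Appendix: Proof of Lemma 1

*Achievability.* Let $P$ satisfy the conditions. Round its probabilities down to multiples of $1/n$, and put the remaining mass on a cheapest input. This gives admissible types $P^{(n)}\to P$. The constant-composition coding theorem [18, Ch. 10] provides codes of these types with rates tending to $I(P)$ and vanishing maximal decoding error.

Fix a sensor $k$, with channels $P_0,P_1$, and a codeword $x^n$. Let the sensor choose the $\theta$ that maximizes $2^{nw_\theta E}P_\theta^n(z^n|x^n)$. Since $\min\{u,v\}\le u^{1-s}v^s$, its error probabilities satisfy

$$
\sum_\theta2^{nw_\theta E}\varepsilon_\theta
=\sum_{z^n}\min_\theta2^{nw_\theta E}P_\theta^n(z^n|x^n)
\le2^{nw(s)(E-H_k(P^{(n)},s))}.
$$

At the maximizer of $H_k(P,\cdot)$, the right side is at most $2^{o(n)}$, uniformly over codewords. Both exponents follow.

*Converse.* Following [1, Section 5.2], keep the largest constant-composition subcode of each code. There are only polynomially many types, so no rate is lost asymptotically. Along a subsequence, the types $P^{(n)}$ of these subcodes converge to an admissible $P$. Fano's inequality and concavity of mutual information give $R\le I(P)$.

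Fix a sensor $k$. There is $s\in(0,1)$ such that

$$
\frac{D(P_s\|P_0|P)}{w_0}=\frac{D(P_s\|P_1|P)}{w_1}\triangleq e.
$$

If the two channels agree on the support of $P$, any $s$ works. Otherwise, the difference between the two sides changes sign between $s=0$ and $s=1$.

By [5, Part I, Theorem 5], restated in [1, Lemma 1], every test for a codeword of type $P^{(n)}$ satisfies

$$
\varepsilon_\theta\ge2^{-nD(P_s\|P_\theta|P^{(n)})-O(\sqrt n)}
$$

for at least one $\theta$. Hence $E\le e$. The definition of the tilted channel gives

$$
(1-s)D(P_s\|P_0|P)+sD(P_s\|P_1|P)=w(s)H_k(P,s),
$$

so $e=H_k(P,s)$. This holds for each sensor, and therefore $E\le\phi(P)$. ∎
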